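\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,cite,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\x}{\boldsymbol x}
\newcommand{\g}{\boldsymbol g}
\newcommand{\s}{\boldsymbol s}
\newcommand{\f}{\boldsymbol f}
\newcommand{\F}{\boldsymbol F}
\newcommand{\p}{\boldsymbol p}
\newcommand{\q}{\boldsymbol q}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}

\title{A short convergence proof for gradient tracking\\ on graphs with finite-time consensus}
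\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Jiang, Ying, and Uribe bound the nonconvex convergence rate of stochastic Gradient Tracking over graph sequences that average exactly in $\tau$ steps. This paper gives a short, self-contained proof of their theorem, for the same stepsizes and with smaller constants. We treat an entire run of the algorithm as one vector. Communication then becomes a single nilpotent contraction, and the consensus error is a polynomial in that contraction applied to the gradient increments. The triangle inequality and the Pythagorean theorem suffice to bound it. The proof covers every sequence with finite-time consensus, including some for which a step of the original argument fails. For the four graph families in the original paper, it also removes the factor $\tau^3$ from the noise term.
\end{abstract}

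\section{Introduction}

Consider $n$ agents who cooperate to solve
\[
    \underset{x\in\R^d}{\text{minimize}}\ \ f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
    \qquad f_i(x)\triangleq\E_{\xi_i}[F_i(x;\xi_i)].
\]
The functions $f_i$ are smooth but need not be convex, and agent $i$ sees only stochastic gradients of $f_i$. Nguyen, Jiang, Ying, and Uribe~\cite{NJYU} run Gradient Tracking (GT) over a repeating sequence of $\tau$ graphs whose weight matrices multiply to the exact averaging matrix. They call the scheme GT-FT. Let $x_i^{(k)}$ be the iterate of agent $i$ and $\bar x^{(k)}$ the average iterate, and measure stationarity by
\[
    Q_T\triangleq\frac1{T+1}\sum_{k=0}^T\bigg(\E\Big\|\frac1n\sum_{i=1}^n\nabla f_i(x_i^{(k)})\Big\|^2+\E\|\nabla f(\bar x^{(k)})\|^2\bigg).
\]
Their main result~\cite[Theorem~5.3]{NJYU} states that, for smoothness constant $L$, noise variance $\sigma^2$, stepsize $\alpha\le1/(4\sqrt6\,\tau^2L)$, and $T\ge\tau$,
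\begin{equation}\label{eq:target}
    Q_T\le\frac{\gamma_1}{\alpha T}+\frac{\gamma_2L^2}{nT}+\frac{\gamma_3\alpha^4\tau^4L^4\sigma^2}{n}+\gamma_4\alpha^2\tau^3L^2\sigma^2+\frac{\gamma_5\alpha L\sigma^2}{n}.
\end{equation}
In the last inequality of their proof, $\gamma_1$ is $8$ times the initial optimality gap, $\gamma_2$ is $8$ times the total mean-square consensus error of iterations $0,\dots,\tau$, and $(\gamma_3,\gamma_4,\gamma_5)=(48,64,4)$.

\paragraph{Contributions}
We prove~\eqref{eq:target} with the numerical factors $(8,8,48,64,4)$ replaced by $(3,2,0,36,2)$. The main work in~\cite{NJYU} is to estimate the consensus error on each time window and then to add up the overlapping windows. Our proof makes no estimate on a window. It uses one operator $N$ on whole trajectories, which satisfies $\|N\|\le1$ and $N^{2\tau-1}=0$. The $\tau^2$ in the stepsize is then the order of $\sum_{l<2\tau}l$, and the $\tau^3$ in the noise term is the order of $\sum_{l<2\tau}l^2$. No lemma from the GT literature is invoked.

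The argument has two by-products. It closes a gap in the original proof that concerns noncommuting weight matrices. It also shows that $\tau^3$ can be replaced by an absolute constant for each graph family studied in~\cite{NJYU}.

\paragraph{Outline}
Section~\ref{sec:related} reviews earlier analyses. Section~\ref{sec:ftc} introduces $N$, and Section~\ref{sec:alg} writes GT-FT in terms of it. Section~\ref{sec:analysis} states the convergence results and compares the two proofs. The remaining calculations are in Appendix~\ref{sec:app}.

\section{Related work}\label{sec:related}

GT over time-varying graphs was analyzed with exact gradients by Di Lorenzo and Scutari~\cite{NEXT} and by Nedi\'c, Olshevsky, and Shi~\cite{NOS}. The only earlier proof of~\eqref{eq:target} that we know is the original one, which quotes its descent estimate from~\cite{AY} and refers to~\cite{Equi} for an estimate of gradient increments.

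Three later papers treat stochastic gradients when individual graphs may be disconnected. Fainman and Vlaski~\cite{FV} analyze a variant of GT with approximate finite-time consensus for strongly convex problems. Alghunaim~\cite{Alg} handles convex problems with a time-varying Lyapunov norm. Song, Huang, and Pu~\cite{SHP} handle nonconvex problems under much weaker conditions on the network and the noise, using coupled window estimates and a three-term Lyapunov function. Their noise term contains the fourth power of the window length~\cite[Lemma~3.2]{SHP}. None of these results implies~\eqref{eq:target}.

Several ideas used below come from earlier work. Comparing norms of whole sequences is the small-gain approach of~\cite{NOS}, where weighted supremum norms are used for deterministic, strongly convex problems. Pairing a descent inequality with a consensus inequality, and absorbing the motion of the average iterate into the former, is standard~\cite{XKK,AY,NJYU}. Read entry by entry, our formula~\eqref{eq:solve} is the unrolled recursion of~\cite[Section~5.2]{NJYU} before its truncation. Alghunaim, Cai, and Sayed~\cite{ACS} control the disagreement through the sum and the sum of squares of convolution coefficients, for a fixed matrix and strongly convex objectives. Windows of length $2\tau-1$ appear in~\cite{FV} and~\cite[Remark~1]{Alg}. The stepsize tuning follows~\cite{Kol,NJYU}. Finally, the use of Frobenius norms for independent noise in Proposition~\ref{prop:families} is borrowed from the fixed-matrix analyses~\cite{TKS,ACS}.

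\section{Finite-time consensus}\label{sec:ftc}

This section turns finite-time consensus into a statement about one linear operator.

\paragraph{Notation}
Let $J\triangleq\frac1n\ones\ones\tran$. A bold letter $\bu\in\R^{dn}$ stacks blocks $u_1,\dots,u_n\in\R^d$. An $n\times n$ matrix $M$ acts on it as $M\otimes I_d$, and we write simply $M\bu$. The vectors $\bar\bu\triangleq J\bu$ and $\hat\bu\triangleq\bu-\bar\bu$ are orthogonal, and each block of $\bar\bu$ equals $\bar u\triangleq\frac1n\sum_iu_i$.

\subsection{Definition}

\begin{definition}\label{def:ftc}
A deterministic sequence $\{W^{(k)}\}_{k\ge0}$ of nonnegative, doubly stochastic $n\times n$ matrices has \emph{finite-time consensus with parameter $\tau\ge1$} if
\[
    W^{(m\tau+\tau-1)}\cdots W^{(m\tau+1)}W^{(m\tau)}=J\qquad\text{for }m=0,1,2,\dots.
\]
\end{definition}

The setting of~\cite{NJYU} is the periodic case $W^{(k+\tau)}=W^{(k)}$. We will not need periodicity. Recall that every doubly stochastic $W$ satisfies $\|W\|_2\le1$ and $WJ=JW=J$.

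\subsection{Communication as a nilpotent operator}

Fix $T\ge0$. A \emph{trajectory} is a square-integrable random sequence $\bu=(\bu^{(0)},\dots,\bu^{(T)})$ in $\R^{dn}$. From now on, a bold letter without a superscript denotes a trajectory, and bars and hats act entry by entry. Trajectories form a Hilbert space with
\[
    \langle\bu,\bv\rangle_T\triangleq\frac1{n(T+1)}\sum_{k=0}^T\E\langle\bu^{(k)},\bv^{(k)}\rangle,
    \qquad\|\bu\|_T^2\triangleq\langle\bu,\bu\rangle_T.
\]
Define the operators $N$ and $D$ by $(N\bu)^{(0)}=(D\bu)^{(0)}=0$ and, for $0\le k<T$,
\[
    (N\bu)^{(k+1)}\triangleq(W^{(k)}-J)\bu^{(k)},\qquad(D\bu)^{(k+1)}\triangleq\bu^{(k+1)}-\bu^{(k)}.
\]
Then $\|D\|\le2$, and $D$ commutes with bars and hats. Since $W^{(k)}-J=W^{(k)}(I-J)$, we also have $\|N\|\le1$ and $N\hat\bu=N\bu$.

\begin{proposition}\label{prop:K}
Under Definition~\ref{def:ftc}, $N^{2\tau-1}=0$. Hence $(I-N)^{-1}=\sum_{l\ge0}N^l$, and
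\[
    K\triangleq N(I-N)^{-2}=\sum_{1\le l<2\tau}lN^l
\]
satisfies $\|K\|\le2\tau^2$. If $N\bu,N^2\bu,\dots$ are pairwise orthogonal, then $\|K\bu\|_T^2\le\frac83\tau^3\|\bu\|_T^2$.
\end{proposition}

\begin{proof}
For $l\ge1$, the entry $(N^l\bu)^{(k)}$ is zero if $k<l$, and otherwise
\begin{equation}\label{eq:power}
    (N^l\bu)^{(k)}=\big(W^{(k-1)}\cdots W^{(k-l)}-J\big)\bu^{(k-l)}.
\end{equation}
Any $2\tau-1$ consecutive indices include a block $m\tau,\dots,m\tau+\tau-1$, so $N^{2\tau-1}=0$. Squaring the finite geometric series gives the expansion of $K$. The triangle inequality gives $\|K\|\le\sum_{l<2\tau}l\le2\tau^2$. In the orthogonal case, $\|K\bu\|_T^2=\sum_{l<2\tau}l^2\|N^l\bu\|_T^2\le\frac13(2\tau)^3\|\bu\|_T^2$.
\end{proof}

\section{Algorithm description}\label{sec:alg}

Let $\nabla\F^{(k)}$ and $\nabla\f^{(k)}$ have blocks $\nabla F_i(x_i^{(k)};\xi_i^{(k)})$ and $\nabla f_i(x_i^{(k)})$, and let $\s^{(k)}\triangleq\nabla\F^{(k)}-\nabla\f^{(k)}$ be the gradient noise. GT-FT starts from any point $\x^{(0)}$ and from $\g^{(0)}=\nabla\F^{(0)}$.\footnote{We take $\x^{(0)}$ to be deterministic. A random starting point independent of the samples is handled by conditioning on it.} In the networked form analyzed in~\cite{NJYU}, it iterates
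\begin{equation}\label{eq:gt}
    \x^{(k+1)}=W^{(k)}(\x^{(k)}-\alpha\g^{(k)}),\qquad
    \g^{(k+1)}=W^{(k)}\g^{(k)}+\nabla\F^{(k+1)}-\nabla\F^{(k)}.
\end{equation}
Applying $J$ to~\eqref{eq:gt} and telescoping the second equation gives
\begin{equation}\label{eq:mean}
    \bar\x^{(k+1)}=\bar\x^{(k)}-\alpha\bar\g^{(k)},\qquad\bar\g^{(k)}=J\nabla\F^{(k)}.
\end{equation}
Applying $I-J$ instead gives two linear equations between trajectories,
\begin{equation}\label{eq:linear}
    (I-N)\hat\x=\ba-\alpha N\hat\g,\qquad(I-N)\hat\g=\bb+D\widehat{\nabla\F},
\end{equation}
where $\ba\triangleq(\hat\x^{(0)},0,\dots,0)$ and $\bb\triangleq(\hat\g^{(0)},0,\dots,0)$ carry the initial values.

\section{Algorithm analysis}\label{sec:analysis}

We now state the hypotheses of~\cite{NJYU}, solve~\eqref{eq:linear}, and present the convergence bound. The statements of this section are proved in Appendix~\ref{sec:app}.

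\subsection{Assumptions}

\begin{assumption}\label{ass:smooth}
Every $f_i$ has an $L$-Lipschitz gradient on $\R^d$, and $f^\star\triangleq\inf f>-\infty$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The samples $\xi_i^{(k)}$ are mutually independent. Given $\x^{(0)},\dots,\x^{(k)}$, each $s_i^{(k)}$ has conditional mean zero, and $\|s_i^{(k)}\|^2$ has conditional mean at most $\sigma^2$.
\end{assumption}

Lipschitz gradients grow at most linearly, so by induction all quantities in~\eqref{eq:gt} are square-integrable. The noise $s_i^{(k)}$ is a function of $x_i^{(k)}$ and $\xi_i^{(k)}$, and $\x^{(0)},\dots,\x^{(k)}$ depend only on samples drawn before iteration $k$. By independence, $s_i^{(k)}$ therefore keeps mean zero when we condition on all the other samples of iterations $0,\dots,k$. This has two consequences.
\begin{itemize}
    \item[(O1)] $\s^{(k)}$ is orthogonal in mean square to every square-integrable function of the samples drawn before iteration $k$.
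    \item[(O2)] The blocks of $\s^{(k)}$ are pairwise orthogonal in mean square. In particular, $\|\bar\s\|_T^2\le\sigma^2/n$.
\end{itemize}

\subsection{Convergence analysis for GT-FT}

Throughout this subsection, Definition~\ref{def:ftc} and both assumptions are in force, and
\[
    \Delta\triangleq f(\bar x^{(0)})-f^\star,\qquad E_0\triangleq\sum_{k=0}^{\tau-1}\E\|\hat\x^{(k)}\|^2.
\]
Eliminating $\hat\g$ from~\eqref{eq:linear} and using $K\hat\bu=K\bu$ yields
\begin{equation}\label{eq:solve}
    \hat\x=\big[(I-N)^{-1}\ba-\alpha K\bb\big]-\alpha KD\nabla\F.
\end{equation}
By~\eqref{eq:power}, entry $k\ge1$ of the bracket is $(W^{(k-1)}\cdots W^{(0)}-J)(\hat\x^{(0)}-\alpha k\hat\g^{(0)})$, which vanishes for $k\ge\tau$. So $\hat\x$ agrees with $-\alpha KD\nabla\F$ from time $\tau$ on, and
\begin{equation}\label{eq:key}
    \|\hat\x\|_T^2\le\frac{E_0}{n(T+1)}+\alpha^2\|KD\nabla\F\|_T^2.
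\end{equation}

Two lemmas follow. The first is the usual consequence of smoothness, and the second comes from inserting Proposition~\ref{prop:K} into~\eqref{eq:key}. Both are expressed through $\bar\g$, so that the noise in the average has to be separated only once, at the end.

\begin{lemma}[Descent inequality]\label{lem:descent}
For every $\alpha>0$,
\[
    Q_T\le\frac{2\Delta}{\alpha(T+1)}+L^2\|\hat\x\|_T^2+\alpha L\|\bar\g\|_T^2.
\]
\end{lemma}

\begin{lemma}[Consensus inequality]\label{lem:consensus}
The number $\nu\triangleq\|KD\s\|_T$ satisfies $\nu^2\le\frac{32}3\tau^3\sigma^2$. For $0<\alpha\le1/(4\sqrt6\,\tau^2L)$,
\[
    \|\hat\x\|_T^2\le\frac{3E_0}{2n(T+1)}+\frac{\alpha^2}8\|\bar\g\|_T^2+3\alpha^2\nu^2.
\]
\end{lemma}

Substituting the second lemma into the first gives the main result.

\begin{theorem}\label{thm:main}
Under Definition~\ref{def:ftc} and Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, the iteration~\eqref{eq:gt} with $0<\alpha\le1/(4\sqrt6\,\tau^2L)$ satisfies, for every $T\ge0$,
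\[
    Q_T\le\frac{3\Delta}{\alpha(T+1)}+\frac{2L^2E_0}{n(T+1)}+36\,\alpha^2\tau^3L^2\sigma^2+\frac{2\alpha L\sigma^2}n.
\]
\end{theorem}

Each term is at most its counterpart in~\eqref{eq:target}, so this proves~\cite[Theorem~5.3]{NJYU} with its original constants. The tuned rate of~\cite[Corollary~5.4]{NJYU} follows as well. It assumes a warm-up that makes $E_0=0$. A common starting point together with $W^{(0)}=\dots=W^{(\tau-1)}=J$ achieves this, and Definition~\ref{def:ftc} allows that choice.

\begin{corollary}\label{cor:tuned}
Suppose also that $E_0=0$ and $T\ge1$. Put $c_1\triangleq L\sigma^2/n$ and $c_2\triangleq\tau^3L^2\sigma^2$, and take $\alpha=\min\{(c_1T)^{-1/2},(c_2T)^{-1/3},1/(4\sqrt6\,\tau^2L)\}$. Then
\[
    Q_T\le\frac{30\Delta\tau^2L}T+(3\Delta+36)\,\tau\Big(\frac{L\sigma}T\Big)^{2/3}+(3\Delta+2)\Big(\frac{L\sigma^2}{nT}\Big)^{1/2}.
\]
\end{corollary}

\subsection{Discussion and comparison with the original analysis}

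Both proofs combine a descent inequality with a consensus inequality. The saving is in the latter, and Table~\ref{tab:compare} lists the steps that are no longer needed.

\begin{table}[ht]
\centering\small
\caption{Steps in the original proof of the consensus inequality, and their replacements.}\label{tab:compare}
\begin{tabular}{p{0.55\textwidth}p{0.37\textwidth}}\toprule
In \cite[Section~5.2 and Appendix~B.2]{NJYU} & Here\\\midrule
Multiply out a block recursion and truncate the result & A geometric series in $N$\\[3pt]
Apply Jensen's inequality on each window, sum over time, and count multiplicities in three double sums & $\|K\|\le\sum_l l$\\[3pt]
Sum the noise by parts, then bound a boundary term and differences of weighted matrix products & $\|K\bu\|_T^2=\sum_l l^2\|N^l\bu\|_T^2$\\[3pt]
Import a four-term bound on gradient increments & The single line~\eqref{eq:increments}\\\bottomrule
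\end{tabular}
\end{table}

The truncation in~\cite{NJYU} takes every product of $\tau+1$ or more consecutive weight matrices to be $J$. This is true for the graph families considered there, but it does not follow from finite-time consensus. For example, take $n=4$ and $\tau=3$. Let $J_2$ be the $2\times2$ averaging matrix, let $A=I_2\otimes J_2$, and let $P$ be the permutation matrix with $P(u\otimes v)=v\otimes u$. Then $P^2=I$ and $PAP=J_2\otimes I_2$. The sequence with period $(A,P,A)$ has finite-time consensus, since $APA=A(PAP)P=JP=J$. However,
\[
    W^{(4)}W^{(3)}W^{(2)}W^{(1)}=PA^2P=J_2\otimes I_2\ne J.
\]
Theorem~\ref{thm:main} shows that the statement in~\cite{NJYU} is nevertheless correct for all such sequences.

The factor $\tau^3$ enters our proof only through $\nu$, which is much smaller for the graphs of~\cite[Section~3]{NJYU}. Their definitions are recalled in Appendix~\ref{sec:families}.

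\begin{proposition}\label{prop:families}
For one-peer exponential graphs with $n=2^\tau$, one-peer hyper-cubes, $p$-peer hyper-cuboids, and de Bruijn graphs, with or without the warm-up, Theorem~\ref{thm:main} holds with $81\alpha^2L^2\sigma^2$ in place of $36\alpha^2\tau^3L^2\sigma^2$.
\end{proposition}

\section{Conclusions and future work}

On the space of trajectories, finite-time consensus makes communication a nilpotent contraction. The convergence theorem for GT-FT then follows from two elementary bounds on the polynomial $\sum_l lN^l$. For the standard graph families, the noise terms do not depend on $\tau$. We have not determined whether the stepsize restriction $\alpha=O(1/(\tau^2L))$ can also be relaxed for those families.

\appendix

\section{Supplementary materials for Section~\ref{sec:analysis}}\label{sec:app}

Define the trajectories $\p$ and $\q$ by $\p^{(k)}\triangleq\ones\otimes\nabla f(\bar x^{(k)})$ and $\q^{(k)}\triangleq J\nabla\f^{(k)}$. The definition of $Q_T$, the identity~\eqref{eq:mean}, and (O1) give, respectively,
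\begin{equation}\label{eq:pq}
    Q_T=\|\p\|_T^2+\|\q\|_T^2,\qquad\bar\g=\q+\bar\s,\qquad\langle\p,\bar\s\rangle_T=\langle\q,\bar\s\rangle_T=0.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:descent}}

Since $\nabla f$ is $L$-Lipschitz, \eqref{eq:mean} implies
\[
    f(\bar x^{(k+1)})\le f(\bar x^{(k)})-\alpha\langle\nabla f(\bar x^{(k)}),\bar g^{(k)}\rangle+\tfrac12\alpha^2L\|\bar g^{(k)}\|^2.
\]
Take expectations, average over $k=0,\dots,T$, and use $f\ge f^\star$ and~\eqref{eq:pq} to get
\[
    2\langle\p,\q\rangle_T=2\langle\p,\bar\g\rangle_T\le\frac{2\Delta}{\alpha(T+1)}+\alpha L\|\bar\g\|_T^2.
\]
The vector $\p^{(k)}-\q^{(k)}$ is the image under $J$ of the vector with blocks $\nabla f_i(\bar x^{(k)})-\nabla f_i(x_i^{(k)})$, so $\|\p-\q\|_T\le L\|\hat\x\|_T$. The lemma now follows from $Q_T=2\langle\p,\q\rangle_T+\|\p-\q\|_T^2$.\qed

\subsection{Proof of Lemma~\ref{lem:consensus}}\label{sec:consensus}

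Write $D\s=\s'-\s''$, where $\s'\triangleq(0,\s^{(1)},\dots,\s^{(T)})$ and $\s''\triangleq(0,\s^{(0)},\dots,\s^{(T-1)})$. Let $\bu$ be either of these, so that $\|\bu\|_T\le\sigma$. By~\eqref{eq:power}, the $k$th entries of $N\bu,N^2\bu,\dots$ are zero or deterministic linear images of the noise at distinct iterations. These trajectories are therefore pairwise orthogonal by (O1). Proposition~\ref{prop:K} gives
\[
    \nu^2\le2\|K\s'\|_T^2+2\|K\s''\|_T^2\le\tfrac{32}3\tau^3\sigma^2.
\]
For the true gradients, Assumption~\ref{ass:smooth}, the orthogonality of $D\hat\x$ and $D\bar\x$, and~\eqref{eq:mean} give
\begin{equation}\label{eq:increments}
    \|D\nabla\f\|_T^2\le L^2\|D\x\|_T^2=L^2\big(\|D\hat\x\|_T^2+\|D\bar\x\|_T^2\big)\le L^2\big(4\|\hat\x\|_T^2+\alpha^2\|\bar\g\|_T^2\big).
\end{equation}
Now insert $\|KD\nabla\F\|_T^2\le2\|K\|^2\|D\nabla\f\|_T^2+2\nu^2$ into~\eqref{eq:key}. Since $2\alpha^2\|K\|^2L^2\le8\alpha^2\tau^4L^2\le\frac1{12}$,
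\[
    \|\hat\x\|_T^2\le\frac{E_0}{n(T+1)}+\frac13\|\hat\x\|_T^2+\frac{\alpha^2}{12}\|\bar\g\|_T^2+2\alpha^2\nu^2.
\]
Subtract $\frac13\|\hat\x\|_T^2$ and multiply by $\frac32$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

By~\eqref{eq:pq} and (O2), $\|\bar\g\|_T^2=\|\q\|_T^2+\|\bar\s\|_T^2\le Q_T+\sigma^2/n$. With $\theta\triangleq\alpha L+\alpha^2L^2/8$, the two lemmas thus give
\[
    Q_T\le\frac{2\Delta}{\alpha(T+1)}+\frac{3L^2E_0}{2n(T+1)}+3\alpha^2L^2\nu^2+\theta\Big(Q_T+\frac{\sigma^2}n\Big).
\]
From $\alpha L\le1/\sqrt{96}$ we get $\theta\le\frac19$ and $\theta\le\frac98\alpha L$. Subtracting $\frac19Q_T$, multiplying by $\frac98$, and rounding up yields
\begin{equation}\label{eq:final}
    Q_T\le\frac{3\Delta}{\alpha(T+1)}+\frac{2L^2E_0}{n(T+1)}+\frac{27}8\alpha^2L^2\nu^2+\frac{2\alpha L\sigma^2}n.
\end{equation}
Finally, $\frac{27}8\nu^2\le36\tau^3\sigma^2$ by Lemma~\ref{lem:consensus}.\qed

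\subsection{Proof of Corollary~\ref{cor:tuned}}

Theorem~\ref{thm:main} gives $Q_T\le3\Delta/(\alpha T)+36c_2\alpha^2+2c_1\alpha$. By the choice of $\alpha$,
\[
    c_1\alpha\le\Big(\frac{c_1}T\Big)^{1/2},\qquad
    c_2\alpha^2\le\Big(\frac{c_2}{T^2}\Big)^{1/3},\qquad
    \frac1{\alpha T}\le\Big(\frac{c_1}T\Big)^{1/2}+\Big(\frac{c_2}{T^2}\Big)^{1/3}+\frac{10\tau^2L}T.
\]
Substituting these three bounds proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:families}}\label{sec:families}

Let $M$ be a product of $l\le\tau$ consecutive weight matrices. We first check, for each family, that every row of $M$ is uniform on a set of at least $2^l$ agents, and on all agents if $l=\tau$. Write $r=k\bmod\tau$.
\begin{itemize}
    \item \emph{One-peer exponential graphs.} Here $W^{(k)}=\frac12(I+C^{2^r})$, where $C$ is the cyclic shift on $n=2^\tau$ agents. By uniqueness of binary expansions, $M$ is the average of $2^l$ distinct powers $C^j$ with $0\le j<n$.
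    \item \emph{Hyper-cuboids.} Here $n=p_0\cdots p_{\tau-1}$ with all $p_j\ge2$, and hyper-cubes are the case where all $p_j=2$. The matrix $W^{(k)}$ is a Kronecker product of $\tau$ factors, with the $p_r\times p_r$ averaging matrix in position $r$ and identities elsewhere. So $M$ has averaging matrices in $l$ positions.
    \item \emph{De Bruijn graphs.} The agents are the words of length $\tau$ over $p\ge2$ letters. Row $i$ of $W^{(k)}$ is uniform on the words obtained from $i$ by deleting the first letter and appending any letter. So row $i$ of $M$ is uniform on the $p^l$ words obtained by deleting and appending $l$ letters.
\end{itemize}
It follows that $\|M-J\|_F^2\le\|M\|_F^2\le2^{-l}n$. The bound on $\|M-J\|_F^2$ also holds if $l>\tau$ or if one factor is a warm-up matrix, because then $M=J$. By (O2),
\[
    \E\|(M-J)\s^{(j)}\|^2\le\sigma^2\|M-J\|_F^2\le2^{-l}n\sigma^2\qquad\text{for all }j.
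\]
Hence~\eqref{eq:power} gives $\|N^l\bu\|_T^2\le2^{-l}\sigma^2$ for the trajectories $\bu\in\{\s',\s''\}$ of Appendix~\ref{sec:consensus}. The orthogonality shown there now yields $\nu^2\le4\sigma^2\sum_{l\ge1}l^22^{-l}=24\sigma^2$. Substituting this into~\eqref{eq:final} completes the proof.\qed

\end{document}
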